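\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Res}{\mathcal{E}}
\newcommand{\FCE}{\mathrm{FCE}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\vect}{vec}

\title{Filtering the Reference for a Short Proof of the\\ Separation Principle in Data-Driven Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven predictive control has to choose inputs for a plant that is known only through noisy records. For linear time-invariant plants, the separation principle of Chiuso, Fabris, Breschi and Formentin splits the expected cost given the data, called the Final Control Error (FCE), into a certainty equivalence cost and a variance penalty. In this work, we prove the principle without constructing the multi-step predictor. Running the one-step residual filter on the reference trajectory replaces the predictor recursion and its matrix rearrangements by a single subtraction, after which only the textbook mean of a quadratic form is left. Like the original proof, ours requires a weight that is known once the data are. The formula is exact when the tail of the predictor is dropped, and we bound its error when the tail is kept. We also show by an example that it fails for a weight built from the unknown plant, and we give the corrected formula for a fixed predictor length and a concentrating posterior.
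\end{abstract}

\section{Introduction}\label{sec:intro}

Model Predictive Control ranks candidate inputs by the outputs that a model predicts for them. Data-driven predictive control (DDPC) draws these predictions from recorded trajectories \cite{breschi,coulson}. When the records are noisy, a regularizer is usually added to the cost, and its form and size must then be chosen \cite{dorfler}.

Chiuso, Fabris, Breschi and Formentin \cite{source} derived the regularizer from a Bayesian criterion. By analogy with the Final Prediction Error of Akaike \cite{akaike}, they minimize the conditional mean of the control cost given the data, the \emph{Final Control Error} (FCE). Their main result \cite[Theorem~1]{source} is a \emph{separation principle}: the data affect the FCE only through the conditional mean and variance of the one-step predictor coefficients. The mean gives a certainty equivalence cost, and the variance gives the regularizer. For a one-step horizon, this is the computation behind cautious control \cite{astrom}. To reach longer horizons, the proof in \cite{source} derives a recursion for the multi-step predictor, stacks it in three structured matrices, and rearranges these to isolate the coefficients.

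Later work has taken the result in several directions. Grimaldi, Baggio, Carli and Pillonetto \cite{grimaldi} give a separation principle that covers nonlinear plants, with the whole posterior in place of two moments. Chiuso, D\"orfler and Moffat \cite{online} apply the formula of \cite{source} to time-varying plants. Liu and Jansson \cite{liu}, who also work with the stacked matrices, linearize the multi-step predictor and point out that a cross term is then neglected.

We return to the original theorem, with three outcomes.
\begin{itemize}
\item We give a \emph{short proof} (Theorem~\ref{thm:SP}), valid for every horizon, predictor length and posterior with finite second moments, and for every weight determined by the data. Its one idea is that the filtered tracking error is the \emph{one-step residual of the reference trajectory}, up to the tail of the predictor. The effect of that tail is bounded at every sample size.
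\item The proof makes the regressor matrix \emph{explicit}. For Gaussian noise, a finite predictor and a flat prior, it recovers \cite[Theorem~2]{source} in terms of Hankel matrices alone (Corollary~\ref{cor:flat}).
\item We show that the condition on the weight, which is used tacitly in \cite{source}, \emph{cannot be removed} (Example~\ref{ex:weight}). For the plant-dependent weight, we compute the missing terms of order $1/N$ when the predictor length is fixed and the higher posterior moments are negligible (Proposition~\ref{prop:output}).
\end{itemize}
The first item does not depend on the other two.

Sections~\ref{sec:problem} and~\ref{sec:ass} recall the setting. Section~\ref{sec:SP} contains the theorem, its proof and a comparison with the original argument. Sections~\ref{sec:flat} and~\ref{sec:output} treat the flat prior and the plant-dependent weight, and Section~\ref{sec:end} closes the paper.

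\textbf{Notation.} For a symmetric $Q\succeq0$, we set $\|x\|_Q^2:=x^\top Qx$. The operators $\col$, $\vect$ and $\otimes$ are vertical stacking, column-wise vectorization and the Kronecker product, so that $\vect(AB)=(B^\top\otimes I)\vect A$. As in \cite{source}, $a\doteq b$ stands for $a-b=o_P(1/N)$, where $N$ is the number of training samples.

\section{From predictive control to the Final Control Error}\label{sec:problem}

A plant $\M$ has input $u(s)\in\R^m$, output $y(s)\in\R^p$ and joint signal $z(s):=\col(y(s),u(s))$. Fix the current time $t$, a horizon $T\geq1$ and a memory $\rho\geq1$. The symbol $\col_s$ will stack over $s=t,\dots,t+T-1$. Let
\begin{gather*}
u_f:=\col_s u(s),\qquad y_f:=\col_s y(s),\\
z_{ini}:=\col(z(t-\rho),\dots,z(t-1)).
\end{gather*}
A designer who knew $\M$ would predict $y_f$ by
\begin{equation}\label{eq:pred}
\bar y_f:=\E[y_f\,|\,z_{ini},u_f,\M],
\end{equation}
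and minimize a cost $L_t(u_f)$ that measures the distance of $(\bar y_f,u_f)$ from given references $(y_r,u_r)$. Here $\M$ is random, and the designer has only the training data $\D$.

\begin{definition}[\cite{source}]
The Final Control Error is $\FCE(u_f):=\E[L_t(u_f)\,|\,\D]$.
\end{definition}

This expectation averages over the posterior of $\M$. The quantities $\rho$, $z_{ini}$, $u_f$, $y_r$ and $u_r$ are known to the designer and are held fixed in it, although they may have been chosen using $\D$.

\section{Assumptions on the one-step predictor}\label{sec:ass}

We use the predictor class of \cite{source}. Signals are understood to be integrable given $\M$, and the series below to converge.

\begin{assumption}\label{ass:lin}
The plant determines an $\ell_1$ sequence of matrices $\phi_k=[\phi_k^y\ \ \phi_k^u]$ such that
\begin{equation}\label{eq:arx}
y(s)=\sum_{k\geq1}\phi_kz(s-k)+e(s).
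\end{equation}
\end{assumption}

\begin{assumption}\label{ass:mds}
The error $e(s)$ has zero mean given $\M$, the values of $z$ before time $s$ and the inputs from time $s$ on.
\end{assumption}

The constant error variance assumed in \cite{source} is not needed. We split \eqref{eq:arx} into its first $\rho$ coefficients and a tail:
\begin{align*}
\Theta&:=[\phi_1\ \cdots\ \phi_\rho],\qquad \theta:=\vect\Theta,\\
\eta&:=\E\Big[\col_s\sum_{k>\rho}\phi_kz(s-k)\,\Big|\,z_{ini},u_f,\M\Big].
\end{align*}
Both $\theta$ and $\eta$ are taken to have finite second moments given $\D$, and we write
\[
\bar\theta:=\E[\theta|\D],\qquad \tilde\theta:=\theta-\bar\theta,\qquad \Sigma_\theta:=\Var[\theta|\D].
\]
Finally, $W\in\R^{pT\times pT}$ is the matrix of the filter
\begin{equation}\label{eq:W}
\col_s d(s)\ \mapsto\ \col_s\Big(d(s)-\sum_{k=1}^{\rho}\phi_k^y\,d(s-k)\Big),
\end{equation}
started from rest, i.e., with $d(s)=0$ for $s<t$. It is denoted by $I_{pT}-\Phi_y$ in \cite{source}.

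\section{A short proof of the Separation Principle}\label{sec:SP}

The cost in \cite[Theorem~1]{source} is
\begin{equation}\label{eq:cost}
\begin{gathered}
L_t(u_f):=\|\delta_W\|_Q^2+\|u_r-u_f\|_R^2,\\
\delta_W:=W(y_r-\bar y_f).
\end{gathered}
\end{equation}
Let $z_r$ be the record that would be observed if the input $u_f$ achieved perfect tracking:
\[
z_r(s):=\begin{cases}z(s), & t-\rho\leq s<t,\\ \col(y_r(s),u(s)), & t\leq s<t+T.\end{cases}
\]
Let $X_r$ be the matrix whose $T$ columns are the regressors $\col(z_r(s-1),\dots,z_r(s-\rho))$ of this record, and set $G:=X_r^\top\otimes I_p$. Then $G$ is known to the designer, and
\begin{equation}\label{eq:G}
G\theta=\vect(\Theta X_r)=\col_s\sum_{k=1}^{\rho}\phi_kz_r(s-k).
\end{equation}

\begin{theorem}[Separation Principle]\label{thm:SP}
Consider the setting of Section~\ref{sec:ass}, and let the weights $Q,R\succeq0$ in \eqref{eq:cost} be constants or functions of $\D$. Define
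\begin{align*}
J(u_f)&:=\|y_r-G\bar\theta\|_Q^2+\|u_r-u_f\|_R^2,\\
r(u_f)&:=\Tr[QG\Sigma_\theta G^\top],
\end{align*}
and $\tau:=\E[\|\eta\|_Q^2\,|\,\D]^{1/2}$. For every $u_f$,
\begin{equation}\label{eq:bound}
\big|\sqrt{\FCE}-\sqrt{J+r}\,\big|\leq\tau.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] if the tail is dropped ($\eta=0$), then $\FCE=J+r$, $\E[\delta_W|\D]=y_r-G\bar\theta$ and $\Var[\delta_W|\D]=G\Sigma_\theta G^\top$;
\item[(b)] if $\tau=o_P(1/N)$ and $J+r=O_P(1)$, then $\FCE\doteq J+r$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a record $w$ with output part $w^y$, consider the one-step residual, which is linear in $w$:
\[
\Res w:=\col_s\Big(w^y(s)-\sum_{k=1}^{\rho}\phi_kw(s-k)\Big).
\]
The records $z_r$ and $z$ have the same past and the same input. Hence, by \eqref{eq:W} and \eqref{eq:G},
\begin{equation}\label{eq:subtract}
W(y_r-y_f)=\Res(z_r-z)=y_r-G\theta-\Res z.
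\end{equation}
Average this given $(z_{ini},u_f,\M)$. By \eqref{eq:arx}, $\Res z$ is the tail plus $\col_s e(s)$, and the latter averages to zero by Assumption~\ref{ass:mds}. Thus
\begin{equation}\label{eq:key}
\delta_W+\eta=y_r-G\theta=(y_r-G\bar\theta)-G\tilde\theta.
\end{equation}
Given $\D$, the bracket is constant, while $G\tilde\theta$ has mean zero and variance $G\Sigma_\theta G^\top$. Therefore
\[
\E\big[\|\delta_W+\eta\|_Q^2+\|u_r-u_f\|_R^2\,\big|\,\D\big]=J+r,
\]
and (a) follows. By the triangle inequality in $L^2$, deleting $\eta$ changes the square root of the left-hand side by at most $\tau$. This is \eqref{eq:bound}. It implies $|\FCE-J-r|\leq\tau(2\sqrt{J+r}+\tau)$, and hence (b).
\end{proof}

To read Theorem~\ref{thm:SP} in the notation of \cite{source}, sort the terms of \eqref{eq:G} according to whether they contain $y_r$, $z_{ini}$ or $u_f$. The three groups are the vectors called $\Phi_yy_r$, $\Phi_Pz_{ini}$ and $\Phi_uu_f$ there. So $G$, which is affine in $u_f$, is the matrix $M_0+M(u_f)$ of that paper, and $J$ and $r$ are its two terms.

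\begin{remark}[On the tail]
In \cite{source}, the truncation error is taken to be $o(1/N)$ by the choice of $\rho$, and $\delta_W$ is identified with $y_r-G\theta$ before the cost is averaged. This is case (a). Case (b) justifies the identification when the tail is small in conditional mean square. It applies, for instance, if the tail is bounded by a sequence that is $o(1/N)$, with $Q$ and $J+r$ bounded in probability. As in \cite{source}, a small tail is a premise, and we do not analyze rules for selecting $\rho$.
\end{remark}

\begin{remark}[On the weight]\label{rem:weight}
The cost \eqref{eq:cost} is motivated in \cite{source} by the choice $Q=W^{-\top}Q_oW^{-1}$, which involves the unknown plant. However, the proof there takes $Q$ out of the expectation given $\D$. The subsequent Remark~4 treats $Q$ as a design parameter, and the experiments use an estimate of $W$. Theorem~\ref{thm:SP} covers all these weights. Section~\ref{sec:output} shows that the formula is false if the true $W$ is left in $Q$.
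\end{remark}

\subsection{On the comparison with the original argument}

The proof in \cite{source}, including the Proposition~1 on which it rests, has four stages:
\begin{enumerate}
\item a recursion expresses each block of $\bar y_f$ through earlier predictions, past outputs and inputs;
\item the recursion is stacked in the matrices $\Phi_y$, $\Phi_P$ and $\Phi_u$;
\item the result is substituted in $\delta_W$ and rearranged as a function of $\theta$, through selection matrices that are not displayed;
\item the mean of a quadratic form is computed.
\end{enumerate}
The first three stages build a map acting on the signals and then turn it into a map acting on $\theta$. They are replaced here by \eqref{eq:subtract} and its average. Since every entry of $z_r$ is known, its residual is a linear regression in $\theta$ from the start. No prediction is fed back into another, past and future lags need no separate treatment, and the relative size of $\rho$ and $T$ is irrelevant.

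The fourth stage is classical \cite{seber} and is the same in both proofs. It cannot be avoided, because the theorem contains it: if $T=1$, $y_r=0$, $\eta=0$ and $X_r$ is a coordinate vector, then $-\delta_W$ is a column of $\Theta$, whose posterior is arbitrary.

The operator $\Res$ is also classical, being the prediction error filter of an ARX model \cite{ljung}. Its value on the true record appears in matrix form in the Appendix of \cite{source} and in \cite{liu}. What shortens the proof is to evaluate it on $z_r-z$.

\section{The flat prior limit}\label{sec:flat}

Since $G$ is explicit, the computable formula of \cite[Theorem~2]{source} can be written with Hankel matrices only. Let $Y$ collect $N$ training outputs $y(s)$ as columns, and let $X$ collect their regressors $\col(z(s-1),\dots,z(s-\rho))$. Neither matrix is normalized by $\sqrt N$.

\begin{corollary}\label{cor:flat}
In Theorem~\ref{thm:SP}, let $\phi_k=0$ for $k>\rho$, and let $\theta\sim\mathcal N(0,\lambda P)$ with $P\succ0$. Suppose that $e(s)\sim\mathcal N(0,\sigma^2I_p)$ given $\theta$ and the past, with $\sigma>0$ known. Suppose also that the training input is generated in open loop independently of $\theta$, that the first $\rho$ samples serve only as initial conditions, and that $X$ has full row rank. Set $A:=X^\top(XX^\top)^{-1}X_r$. As $\lambda\to\infty$, the FCE converges to
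\begin{multline*}
\|y_r-\vect(YA)\|_Q^2+\|u_r-u_f\|_R^2\\
+\sigma^2\Tr\big[Q(A^\top A\otimes I_p)\big].
\end{multline*}
\end{corollary}

\begin{proof}
The likelihood is proportional to $\exp(-\|Y-\Theta X\|_F^2/2\sigma^2)$. Completing the square in the posterior density gives
\begin{align*}
\Sigma_\theta^{-1}&=\sigma^{-2}XX^\top\otimes I_p+\lambda^{-1}P^{-1},\\
\Sigma_\theta^{-1}\bar\theta&=\sigma^{-2}\vect(YX^\top).
\end{align*}
Since $G=X_r^\top\otimes I_p$, we obtain $G\bar\theta\to\vect(YA)$ and $G\Sigma_\theta G^\top\to\sigma^2A^\top A\otimes I_p$. Apply Theorem~\ref{thm:SP}(a).
\end{proof}

The matrix $A$ is the minimum norm solution of $XA=X_r$. For $Q=I_T\otimes Q_p$, the penalty is $\sigma^2\Tr[Q_p]\,\|A\|_F^2$. It thus charges for the coefficients needed to assemble the reference record from the training data, much as the quadratic regularizers in \cite{dorfler} do.

\section{Connection with the output tracking cost}\label{sec:output}

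We now take up the weight $Q=W^{-\top}Q_oW^{-1}$ of Remark~\ref{rem:weight}, with $Q_o\succ0$ constant. The criterion becomes
\[
\FCE_o:=\E\big[\|y_r-\bar y_f\|_{Q_o}^2\,\big|\,\D\big]+\|u_r-u_f\|_R^2.
\]
Let $\bar W$ be $W$ evaluated at $\bar\theta$, and let $\bar Q:=\bar W^{-\top}Q_o\bar W^{-1}$. The relation $\FCE_o\doteq J+r$ can fail whether $J$ and $r$ are computed with $\bar Q$ or with $Q$.

\begin{example}\label{ex:weight}
Let $y(s)=ay(s-1)+cu(s-1)+e(s)$, where $a$, $c$, the errors and the training inputs are independent standard Gaussian variables. The training experiment starts from rest. Given $\D$, the coefficient $a$ is Gaussian, say with mean $\mu$ and variance $\nu$.

Take $\rho=1$, $T=2$, $Q_o=I_2$, $z_{ini}=\col(1,0)$ and $u_f=u_r=y_r=0$. Then $\bar y_f=\col(a,a^2)$ and $G\theta=\col(a,0)$, so that
\begin{align*}
\FCE_o&=\mu^2+\nu+\mu^4+6\mu^2\nu+3\nu^2,\\
J+r&=q\,(\mu^2+\nu),
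\end{align*}
where $q$ is the top left entry of the weight. For $\bar Q$ we have $q=1+\mu^2$, and the difference is $5\mu^2\nu+3\nu^2$. For $Q$ we have $q=1+a^2$, and the difference has the additional term $(\mu^2-a^2)(\mu^2+\nu)$.

Consider the event $0<|a|<1$, which has positive probability. On it, the law of large numbers for stable autoregressions gives
\[
\frac1N\Sigma_\theta^{-1}=\frac1N(I_2+XX^\top)\to\mathrm{diag}\Big(\frac{1+c^2}{1-a^2},\,1\Big),
\]
so $N\nu$ has a positive limit. Since $(a-\mu)/\sqrt\nu$ is standard Gaussian, $a-\mu$ is of exact order $N^{-1/2}$ in probability. The two differences are therefore of exact order $1/N$ and $N^{-1/2}$, and neither is $o_P(1/N)$.
\end{example}

Two posterior moments nevertheless suffice to order $1/N$, as one sees by using \eqref{eq:key} with a different reference. Let $\hat y$ be the noise-free response of the model $\bar\theta$ to $(z_{ini},u_f)$. Build $\hat G$ as $G$, with $\hat y$ in place of $y_r$, and set
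\[
v:=\bar W^{-1}\hat G\tilde\theta,\qquad K:=\bar W^{-1}(\bar W-W).
\]
Both are linear in $\tilde\theta$, say $v=\sum_j\tilde\theta_jv_j$ and $K=\sum_i\tilde\theta_iK_i$. Hence the vector
\[
b:=\E[Kv\,|\,\D]=\sum_{i,j}[\Sigma_\theta]_{ij}K_iv_j
\]
depends on the posterior only through $\bar\theta$ and $\Sigma_\theta$.

\begin{proposition}\label{prop:output}
Let Assumptions~\ref{ass:lin} and~\ref{ass:mds} hold with $\eta=0$. Keep $\rho$, $T$, $z_{ini}$, $u_f$ and $y_r$ fixed as $N\to\infty$. Suppose that $\bar\theta=O_P(1)$ and that $\E[\|\tilde\theta\|^k|\D]=o_P(1/N)$ for $3\leq k\leq2T$. Then
\begin{multline}\label{eq:output}
\FCE_o\doteq\|y_r-\hat y\|_{Q_o}^2+\|u_r-u_f\|_R^2\\
+\Tr[\bar Q\hat G\Sigma_\theta\hat G^\top]-2(y_r-\hat y)^\top Q_ob.
\end{multline}
\end{proposition}

The proof is given in the Appendix. The moment condition holds, for instance, for a Gaussian posterior with $\Sigma_\theta=O_P(1/N)$.

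If the estimated model tracks perfectly, i.e., $\hat y=y_r$, then the right-hand side of \eqref{eq:output} is $J+r$ with weight $\bar Q$. In general, the trace in \eqref{eq:output} is the penalty obtained by linearization in \cite{liu}, and the last term is the leading part of the cross term neglected there. The fact that Bayesian multi-step forecasts differ from plug-in forecasts goes back at least to Chow \cite{chow}.

\section{Concluding remarks and open directions}\label{sec:end}

For weights determined by the data, the separation principle of \cite{source} follows from one subtraction of residuals and the mean of a quadratic form. The argument also makes the analogy with the Final Prediction Error literal: up to the tail, the tracking part of the FCE is the expected weighted squared one-step prediction error on the reference record.

We have not revisited the comparison with DeePC and $\gamma$-DDPC in \cite[Theorems~3 and~4]{source}, which conditions on different statistics. It also remains to extend Proposition~\ref{prop:output} to a memory $\rho$ that grows with $N$, and to assess the effect of its last term in closed loop.

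\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:output}]
The definition of $\hat y$ says that $\hat y=\hat G\bar\theta$. Identity \eqref{eq:key} holds for every value of the reference, and at $\hat y$ it reads
\[
W(\bar y_f-\hat y)=\hat G\tilde\theta.
\]
Now $W=\bar W(I-K)$, and $K$ is strictly block lower triangular with $T$ block rows. Therefore
\[
\bar y_f-\hat y=(I-K)^{-1}v=\sum_{j=0}^{T-1}K^jv,
\]
where $K^jv$ is homogeneous of degree $j+1$ in $\tilde\theta$. With $\varepsilon:=y_r-\hat y$, sorting by degree gives
\begin{multline*}
\|y_r-\bar y_f\|_{Q_o}^2=\|\varepsilon\|_{Q_o}^2-2\varepsilon^\top Q_ov\\
+\|v\|_{Q_o}^2-2\varepsilon^\top Q_oKv+h(\tilde\theta),
\end{multline*}
where the polynomial $h$ contains only degrees from $3$ to $2T$. Given $\D$, the means of $v$, $\|v\|_{Q_o}^2$ and $Kv$ are $0$, $\Tr[\bar Q\hat G\Sigma_\theta\hat G^\top]$ and $b$, respectively.

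Since $\bar W$ is triangular with unit diagonal, $\bar W^{-1}$ is a polynomial in $\bar\theta$, and so is $\hat y$. The finitely many coefficients of $h$ are thus fixed polynomials in $\bar\theta$, and hence $O_P(1)$. The moment condition then gives $\E[h(\tilde\theta)|\D]=o_P(1/N)$, which proves \eqref{eq:output}.
\end{proof}

\end{document}
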